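\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,pifont,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bg}{\bar{\gamma}}

\title{The Rank of Noisy PhaseLift:\\ A Sharp Threshold for Memory-Efficient Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The memory that sketched conic descent needs to return the solution of a semidefinite program grows with the rank of that solution. For phase retrieval, this rank is often presumed to be one. This work determines it for trace-penalized least-squares PhaseLift. The setting is a unit signal in $\R^n$, $d$ real Gaussian measurements with $n^{1+c_0}\le d\le n^{1/c_0}$ for an arbitrarily small fixed $c_0>0$, and additive sub-Gaussian noise of fixed level $\sigma>0$. With penalty $\bg\sigma\sqrt{n/d}$ and $n\to\infty$, a sharp transition occurs at $\bg=3$. Above it, the solution is unique and has rank one. Below it, every solution has rank $(1+o(1))\frac{2}{3\pi}\big(\frac{15\pi}{2}(3-\bg)\big)^{3/5}n^{2/5}$, and its eigenvalues follow an explicit profile. These statements hold with probability tending to one. The sketch needed to recover the solution thus jumps from three columns to order $n^{2/5}$, however small the fixed noise level is.
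\end{abstract}

\section{Introduction}

The subject of this work is the semidefinite program (SDP)
\begin{align}\label{eq.prob}
\min_{X}~F(X):=\frac{1}{2d}\sum_{i=1}^d\big(a_i^\top Xa_i-z_i\big)^2+\gamma\tr X\qquad\text{s.t.}~X\in\mathbb{S}^n_+
\end{align}
where $z_i$ is a noisy observation of $(a_i^\top x)^2$ for an unknown $x\in\R^n$. This is the least-squares form of PhaseLift \cite{csv}, and a standard benchmark for SDP solvers that avoid storing an $n\times n$ matrix.

Such solvers include sketched conditional gradient methods \cite{sketchy,scalable}, conic descent (CD) \cite{duchi}, and the momentum conic descent (MOCO) of Li and Giannakis \cite{moco}. They store $O(d+nR)$ numbers, where $R$ is the number of columns in a sketch, and they return the solution $X^*$ if $R\ge\rank X^*+2$. Their memory advantage therefore rests on the rank of $X^*$. For noisy phase retrieval, \cite{moco} postulates a rank-one solution and takes $R=3$. The goal here is to decide when this postulate holds, and to find the rank when it fails.

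Existing theory does not settle this question. PhaseLift is exact on noiseless data, but the guarantees for noisy data bound the distance from $X^*$ to $xx^\top$ \cite{csv,cl}, which leaves the rank open. The Barvinok--Pataki bound provides a solution of rank $O(\sqrt d)$ \cite{barvinok,pataki}. Exactly or nearly low-rank solutions are known for other sensing models when the penalty is large enough \cite{ccfmy,mcrae}, without a sharp threshold. For SDPs with fully Gaussian data and no signal, \cite{ab} expresses the distribution of the rank through integrals.

The closest works concern the Max-Cut SDP with a random cost. A rank of order $n^{2/5}$ was predicted there by Hastings \cite{hastings} and by Aspelmeier and Moore \cite{am}, and the optimal rank has recently been studied rigorously in \cite{bn,ors}. The same exponent appears in a heuristic analysis of quantum tomography \cite{sb}. The exponent and the balance that produces it are thus not new. In Max-Cut, however, the cost is independent of the constraints. In \eqref{eq.prob}, a signal is present, and the noise enters through the same vectors $a_i$ that define the measurements.

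For real Gaussian $a_i$, noise of fixed level $\sigma$, polynomially growing $d/n$, and $\gamma$ a fixed multiple of $\sigma\sqrt{n/d}$, this work establishes the following as $n\to\infty$.
\begin{enumerate}
\item[\ding{118}] The solution has rank one if $\gamma>3\sigma\sqrt{n/d}$, and the constant $3$ is sharp.
\item[\ding{118}] Below this threshold the rank grows as $n^{2/5}$, with an explicit constant. Without a penalty it is about $2.73\,n^{2/5}$, for every $\sigma$ and $d$ covered. The part of $X^*$ missed by a rank-$R$ approximation is also found.
\item[\ding{118}] The sketch size needed to recover $X^*$ follows in both phases. A penalty just above the threshold restores rank one at an arbitrarily small relative cost in Frobenius estimation error.
\end{enumerate}
The main tool is an isometry for matrices that depend on the measurements. It holds even when $X^*$ has many more degrees of freedom than there are measurements.

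\textbf{Notational conventions}. The Euclidean and operator norms are $\|\cdot\|$; the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_1$; and $\av{X,Y}=\tr(XY)$. The sum of all but the $R$ largest eigenvalues of $X$ is $\Sigma_R(X)$. Products, powers and absolute values of vectors in $\R^d$ are entrywise. For $v\in\R^d$, let $\av{v}=d^{-1}\sum_iv_i$ and $\|v\|_d=\av{v^2}^{1/2}$. The matrix $A$ has rows $a_i^\top$, and
\[
g:=Ax,\qquad \G(X):=(a_i^\top Xa_i)_{i\le d},\qquad \D(y):=\frac1d\sum_iy_ia_ia_i^\top .
\]
A subscript $B$ means that $A$ is replaced by $B$. Constants $c,C>0$ do not depend on $n$, and $\tO$ hides a fixed power of $\log n$. An event holds with overwhelming probability (w.o.p.) if its failure probability is $O(n^{-D})$ for every fixed $D$.

\section{Understanding the Rank Geometrically}

\subsection{Basic assumptions}

The next three assumptions are in force throughout, and $n\to\infty$.

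\begin{assumption}[Gaussian measurements]\label{as.1}
The data are $z_i=(a_i^\top x)^2+\sigma\xi_i$, where $x$ is a deterministic unit vector, $\sigma>0$ is fixed, and the $a_i$ are i.i.d.\ ${\cal N}(0,I_n)$. The $\xi_i$ are independent of $A$, and i.i.d.\ from a fixed sub-Gaussian law with mean $0$ and variance $1$.
\end{assumption}

\begin{assumption}[Oversampling]\label{as.2}
For some fixed $c_0\in(0,1/2]$, it holds that $n^{1+c_0}\le d\le n^{1/c_0}$.
\end{assumption}

\begin{assumption}[Penalty]\label{as.3}
With $\nu:=\sigma\sqrt{n/d}$, it holds that $\gamma=\bg\nu$ for a fixed $\bg\ge0$, $\bg\ne3$.
\end{assumption}

Three further scales will be used:
\[
\alpha:=d/n,\qquad \mu:=n^{-2/5},\qquad \epsilon:=n^{-c_0/100}.
\]
Note that $\alpha\ge\epsilon^{-100}$, $\nu=O(\epsilon^{50})$, and $\mu\le\epsilon^{80}$.

\subsection{A heuristic picture}

This subsection is motivation only. Write $X=xx^\top+\Delta$. Replace $\frac12\|\G(\Delta)\|_d^2$ by its mean $\|\Delta\|_F^2+\frac12(\tr\Delta)^2$, and regard $\sigma\D(\xi)$ as a Wigner matrix with spectrum $[-2\nu,2\nu]$. Suppose that $\Delta$ removes mass $t$ from $xx^\top$ and spreads mass $T\ge0$ over many top eigenvectors of this matrix. The objective changes by about
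\[
t^2+\tfrac12(T-t)^2+\gamma(T-t)-2\nu T ,
\]
which is minimized at $T=(3\nu-\gamma)_+$. Using $r$ eigenvectors adds a Frobenius cost of order $T^2/r$, and a cost of order $\nu T(r/n)^{2/3}$ for moving away from the spectral edge. As in \cite{am}, the two balance at $r\asymp n^{2/5}$.

\textbf{Why this is not a proof.} The terms that fix the rank have relative size $n^{-2/5}$. The replacements above have relative error $\sqrt{n/d}$, which can be far larger. Moreover, when $d\ll n^{7/5}$, a dimension count rules out a restricted isometry on matrices of rank $n^{2/5}$. The next section first constructs a nearly optimal dual point, and then proves an isometry only for matrices that are nearly complementary to it.

\section{Primal-Dual Analysis of the Rank}

\subsection{A nearly optimal dual point}

The gradient of $F$ is $\gamma I+\D(y)$, where $y=\G(X)-z$ is the residual. For weights $y$ independent of $A$, the lower spectral edge of $\D(y)$ is described by
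\[
\varrho(y,\chi):=\Big\langle\frac{y}{1+\chi y}\Big\rangle-\frac1{\alpha\chi}.
\]
Call $\xi$ \emph{regular} if $\|\xi\|_\infty\le\log n$, $|\av{\xi^2}-1|\le\epsilon$, and at least $c\epsilon d$ entries lie within $\epsilon$ of some number $\xi_\star$ with $c\le|\xi_\star|\le C$. By concentration and the pigeonhole principle, $\xi$ is regular w.o.p. Let ${\cal Y}:=\{y:\|y+\sigma\xi\|_\infty\le\epsilon^2\}$.

\begin{lemma}\label{lem.e}
For regular $\xi$ and $y\in{\cal Y}$, the function $\varrho(y,\cdot)$ has a unique stationary point $\chi(y)$ with $\alpha\nu\chi(y)\in[1/2,2]$, and $\alpha\nu\chi(y)=1+o(1)$. Define $e(y):=\varrho(y,\chi(y))$ and $\theta(y):=(1+\chi(y)y)^{-2}$. Uniformly on ${\cal Y}$,
\begin{gather*}
e(y)=\av{y\theta(y)}=\av y-2\nu+o(\nu),\qquad \nabla e(y)=\theta(y)/d,\\
\|\theta(y)-1\|_\infty=\tO(\nu),\qquad \|\theta(y)-\theta(y')\|_d\le C\nu\|y-y'\|_d .
\end{gather*}
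\end{lemma}

Here $e(y)$ locates the edge, and $\theta(y)$ is the measurement vector of a unit mass spread over the edge eigenvectors. The next lemma finds a rank-one part $uu^\top$ and an edge mass $T$ that are consistent with each other. This splitting resembles the cavity ansatz of \cite{jmrt}. Analyzing a convex program through an auxiliary nonconvex iteration follows \cite{ccfmy}.

\begin{lemma}\label{lem.anchor}
The iteration in Appendix \ref{ap.anchor}, run for a constant number $k=k(c_0)$ of steps, returns w.o.p.\ a triple $(u,y,T)$ with
\begin{gather*}
y=(Au)^2+T\theta(y)-z,\qquad \|(\gamma I+\D(y))u\|\le\nu/n,\qquad \|Au-g\|_\infty+\|y+\sigma\xi\|_\infty=\tO(\nu),\\
u=x-\tfrac16\max\{\bg,3\}\,\nu x+\tfrac12\nu x_\perp+o(\nu),
\end{gather*}
where $x_\perp$ is a unit vector orthogonal to $x$. In addition,
\begin{enumerate}
\item[i)] if $\bg<3$, then $\gamma+e(y)=0$ and $T=(3-\bg+o(1))\nu$;
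\item[ii)] if $\bg>3$, then $T=0$ and $\gamma+e(y)=(\frac23(\bg-3)+o(1))\nu$, and some $u^*$ with $\|u^*-u\|\le\nu/n$ satisfies $\nabla F(u^*u^{*\top})u^*=0$.
\end{enumerate}
\end{lemma}

\subsection{The spectral edge}

The next two lemmas concern fixed weights. Fix a regular $\xi$, and a vector $\hat y\in{\cal Y}$ whose entries are multiples of $\epsilon\sqrt\mu$. Let $B$ be a $d\times n'$ standard Gaussian matrix with rows $b_i^\top$, where $n'=n-k-1$. Set
\[
\hat\theta:=\theta(\hat y),\qquad H:=\big(\D_B(\hat y)-e(\hat y)I\big)/\nu,\qquad G:=(H+\mu I)^{-1}.
\]
All estimates are uniform in $\xi$ and $\hat y$.

\begin{lemma}\label{lem.edge}
The matrix $H$ has the following properties.
\begin{enumerate}
\item[i)] Let $t\in(0,1]$, and fix $w$ with $\|w\|_\infty\le\alpha/2$ and $\|w\|_d^2\le\alpha t$. With probability at least $1-Ce^{-cnt^2}$,
\[
\pm\big(\D_B(w)-\av{w\hat\theta}I\big)\preceq H+CtI .
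\]
\item[ii)] Fix $\kappa\in(0,1)$ and an orthogonal projector $P$ on $\R^d$ of bounded rank. Then $\frac\kappa nB^\top PB\preceq H+\epsilon\mu I$ w.o.p. In particular, w.o.p.\ $H\succeq-\epsilon\mu I$, and $\tr(H+t\mu I)^{-1}\le Cn$ for each fixed $t>0$.
\item[iii)] For each fixed $t>0$, the number of eigenvalues of $H$ below $t\mu$, divided by $n^{2/5}$, tends to $\frac2{3\pi}t^{3/2}$ in probability.
\end{enumerate}
\end{lemma}

\subsection{An isometry near the edge}

Fix any constant $C_1\ge1$, and define
\[
\zeta(Y):=\G_B(Y)-\hat\theta\tr Y,\qquad
\B_\rho:=\big\{Y\in\mathbb{S}^{n'}:\|G^{-1/2}YG^{-1/2}\|_1\le C_1\mu,~\|Y\|_F\le C_1\rho\big\},\qquad \B:=\B_{\sqrt\mu}.
\]
For $Y\succeq0$, the first constraint reads $\av{H+\mu I,Y}\le C_1\mu$. The set $\B$ depends on $B$, so the usual covering arguments do not apply to it directly. The remedy is to condition on $H$. It turns out that a large group of rows is then still a small Lipschitz perturbation of a standard Gaussian matrix.

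\begin{lemma}\label{lem.iso}
Fix $g\in\R^d$ with $\|g\|_\infty\le\log n$, and a subspace ${\cal W}\subset\R^d$ of bounded dimension. The following hold w.o.p.
\begin{enumerate}
\item[i)] For $\rho\in\{\epsilon\sqrt\mu,\sqrt\mu\}$, all $Y\in\B_\rho$, and all $w\in\R^d$,
\[
|\av{w\zeta(Y)}|\le\tO(\rho)\|w\|_d+\alpha^{-3/4}\mu\|w\|_\infty .
\]
\item[ii)] There is a map $\omega:\B\to\R^d$ such that, for all $Y,Y'\in\B$, $f\in{\cal W}$, and $q\in\R^{n'}$,
\begin{gather*}
\|\omega(Y)\|_\infty=\tO(\sqrt\mu),\qquad \av{|\zeta(Y)-\omega(Y)|}=\tO(\epsilon\sqrt\mu),\\
\av{\omega(Y)\omega(Y')}=2\av{Y,Y'}+\tO(\epsilon\mu),\qquad
|\av{\omega(Y)(f+g\,Bq)}|\le\tO(\epsilon\sqrt\mu)(\|f\|_d+\|q\|).
\end{gather*}
\item[iii)] Let $Y_0\in\B$, $Y_0\succeq0$, be a prescribed function of $H$. Then $\omega$ can be chosen with $\|\zeta(Y_0)-\omega(Y_0)\|_d\le\epsilon\sqrt\mu$. Also, for each fixed unit vector $f$, w.o.p.\ $\|Y_0^{1/2}B^\top f\|\le\epsilon^{-2}$.
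\end{enumerate}
\end{lemma}

The weights $y$ of Lemma \ref{lem.anchor} depend on $A$, but only through a bounded number of matrix-vector products. Conditioning on these products, as in \cite{bolthausen}, leads back to fixed weights.

\begin{lemma}\label{lem.dec}
There are subspaces $\U\subset\R^d$ and $\V=\R x\oplus\V_0\subset\R^n$, with $\V_0\perp x$ and $\dim\U=\dim\V_0=k$, and a standard Gaussian matrix $B$ acting on $\V^\perp\cong\R^{n'}$, such that
\[
Aq=(I-P_\U)Bq\qquad\forall q\in\V^\perp .
\]
The matrix $B$ is independent of $(\xi,u,y,T,\U,\V,A|_\V)$. Define $H$ from $B$ and from the rounding $\hat y$ of $y$ to multiples of $\epsilon\sqrt\mu$. Let $K$ be the compression of $(\D(y)-e(y)I)/\nu$ to $x^\perp$. Then w.o.p., for all $p\in\V_0$ and $q\in\V^\perp$,
\begin{align}
|q^\top(K-H)q|&\le\tO(\epsilon)\,q^\top(H+\mu I)q,\label{eq.KH}\\
(p+q)^\top K(p+q)&\ge c\|p\|^2+c\,q^\top Hq-\tO(\epsilon\mu)\|q\|^2 .\label{eq.coer}
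\end{align}
\end{lemma}

\subsection{The rank transition}

The main results can now be stated.

\begin{theorem}[Rank-one phase]\label{thm.one}
Let Assumptions \ref{as.1}--\ref{as.3} hold with $\bg>3$. With probability tending to one, \eqref{eq.prob} has a unique minimizer $X^*$, its rank is one, and the second smallest eigenvalue of $\nabla F(X^*)$ is at least $(\frac23(\bg-3)-o(1))\nu$. Moreover, $\|X^*-xx^\top\|_F^2/\nu^2\to\frac12+\frac{\bg^2}9$ in probability.
\end{theorem}

\begin{theorem}[Growing-rank phase]\label{thm.many}
Let Assumptions \ref{as.1}--\ref{as.3} hold with $0\le\bg<3$, and set
\[
r_n:=\frac2{3\pi}\Big(\frac{15\pi}2(3-\bg)\Big)^{3/5}n^{2/5}.
\]
The following limits hold in probability, uniformly over the minimizers $X^*$ of \eqref{eq.prob}.
\begin{enumerate}
\item[i)] $\rank X^*/r_n\to1$ and $\dim\ker\nabla F(X^*)/r_n\to1$.
\item[ii)] If $R\ge1$ and $R/r_n\to t\in[0,1]$, then $\Sigma_R(X^*)/\nu\to(3-\bg)\big(1-\frac52t+\frac32t^{5/3}\big)$.
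\item[iii)] $\|X^*-xx^\top\|_F^2/\nu^2\to\frac32$.
\end{enumerate}
Furthermore, for each $t<1$ there is $c_t>0$ such that, with probability tending to one, every $X\succeq0$ of rank at most $tr_n$ has $F(X)-F(X^*)\ge c_t\nu^2n^{-2/5}$.
\end{theorem}

Part i) concerns the exact rank, with no cutoff on small eigenvalues. The number $r_n$ involves neither $\sigma$, nor $d$, nor the law of the noise. Better data shrink the extra eigenvalues of $X^*$, but do not reduce their number.

\section{Memory Requirements of Conic Descent}

Memory-efficient MOCO stores the sketch $X_j\Omega$ of its iterate $X_j$, where $\Omega\in\R^{n\times R}$ is an independent Gaussian matrix. For $r\le R-2$, the rank-$r$ reconstruction $\hat X_j$ obeys \cite{scalable}
\begin{align}\label{eq.nys}
\E_\Omega\|X_j-\hat X_j\|_1\le\Big(1+\frac r{R-r-1}\Big)\Sigma_r(X_j).
\end{align}
The optional greedy step of \cite{duchi,moco} runs a descent method on $(t,U)\mapsto F(t^2X_j+UU^\top)$.

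\begin{corollary}\label{cor.mem}
Under Assumptions \ref{as.1}--\ref{as.3}, the following hold with probability tending to one for every feasible sequence $X_j$, independent of $\Omega$, with $F(X_j)\to\min F$.
\begin{enumerate}
\item[i)] If $\bg>3$, then $R=3$ and $r=1$ give $\E_\Omega\|\hat X_j-X^*\|_1\to0$ as $j\to\infty$. For all large $j$, every second-order critical point of the greedy step with $U\in\R^{n\times1}$ and value at most $F(X_j)$ yields $X^*$ exactly.
\item[ii)] If $\bg<3$ and $\kappa>0$ is fixed, then $R\ge(1+\kappa)r_n$ and $r=R-2$ make the expected distance from $\hat X_j$ to the solution set vanish. For $R\le(1-\kappa)r_n$, every matrix of rank at most $R$ is at nuclear distance at least $c_\kappa\nu$ from that set.
\end{enumerate}
\end{corollary}

Below the threshold, the sketch thus takes order $n^{7/5}$ numbers, which dominates the storage when $d\ll n^{7/5}$. This is the cost of recovering $X^*$, not of estimating $x$. The proof shows that $X^*$ is within $O(\nu n^{-1/5})$ of a rank-one matrix in Frobenius norm. The two theorems also suggest how to choose the penalty. The limiting Frobenius error is constant for $\bg<3$ and rises continuously for $\bg>3$. A value slightly above $3$ therefore gives rank one with almost no loss.

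\section{Conclusion}

This work located the threshold at which noisy PhaseLift has a rank-one solution, and found the rank and eigenvalue profile below it. Together, these fix the sketch size required by memory-efficient conic descent. The results are asymptotic, and they need real Gaussian measurements with polynomially growing $d/n$. They do not cover the critical value $\bg=3$, bounded $d/n$, or the coded cosine measurements used in the experiments of \cite{moco}.

\begin{thebibliography}{99}
\bibitem{ab} D.~Amelunxen and P.~B\"urgisser, ``Intrinsic volumes of symmetric cones,'' arXiv:1205.1863.
\bibitem{am} T.~Aspelmeier and M.~A. Moore, ``Generalized Bose--Einstein phase transition in large-$m$ component spin glasses,'' \emph{Phys. Rev. Lett.}, vol.~92, 2004.
\bibitem{alm} D.~Azagra, E.~Le~Gruyer, and C.~Mudarra, ``Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces,'' \emph{J. Funct. Anal.}, vol.~274, 2018.
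\bibitem{barvinok} A.~Barvinok, ``Problems of distance geometry and convex properties of quadratic maps,'' \emph{Discrete Comput. Geom.}, vol.~13, 1995.
\bibitem{bn} A.~Bhardwaj and V.~Narayanan, ``Optimal solution ranks in the Max-Cut semidefinite relaxation,'' arXiv:2610.34324.
\bibitem{bolthausen} E.~Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, vol.~325, 2014.
\bibitem{caff} L.~Caffarelli, ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' \emph{Comm. Math. Phys.}, vol.~214, 2000.
\bibitem{cl} E.~Cand\`es and X.~Li, ``Solving quadratic equations via PhaseLift when there are about as many equations as unknowns,'' \emph{Found. Comput. Math.}, vol.~14, 2014.
\bibitem{csv} E.~Cand\`es, T.~Strohmer, and V.~Voroninski, ``PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming,'' \emph{Comm. Pure Appl. Math.}, vol.~66, 2013.
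\bibitem{ccfmy} Y.~Chen, Y.~Chi, J.~Fan, C.~Ma, and Y.~Yan, ``Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization,'' \emph{SIAM J. Optim.}, vol.~30, 2020.
\bibitem{cp} S.~Chewi and A.-A. Pooladian, ``An entropic generalization of Caffarelli's contraction theorem via covariance inequalities,'' \emph{C. R. Math.}, vol.~361, 2023.
\bibitem{duchi} J.~Duchi, O.~Hinder, A.~Naber, and Y.~Ye, ``Conic descent and its application to memory-efficient optimization over positive semidefinite matrices,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{gordon} Y.~Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol.~50, 1985.
\bibitem{hastings} M.~B. Hastings, ``Ground state and spin-glass phase of the large-$N$ infinite-range spin glass via supersymmetry,'' \emph{J. Stat. Phys.}, vol.~99, 2000.
\bibitem{jmrt} A.~Javanmard, A.~Montanari, and F.~Ricci-Tersenghi, ``Phase transitions in semidefinite relaxations,'' arXiv:1511.08769.
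\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{moco} B.~Li and G.~B. Giannakis, ``Conic descent redux for memory-efficient optimization,'' arXiv:2308.07343.
\bibitem{mwcc} C.~Ma, K.~Wang, Y.~Chi, and Y.~Chen, ``Implicit regularization in nonconvex statistical estimation,'' \emph{Found. Comput. Math.}, vol.~20, 2020.
\bibitem{mcrae} A.~D. McRae, ``Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms,'' preprint, 2024.
\bibitem{ors} ``Optimal rank and stability of random semidefinite programs,'' arXiv:2612.48601.
\bibitem{pataki} G.~Pataki, ``On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,'' \emph{Math. Oper. Res.}, vol.~23, 1998.
\bibitem{pisier} G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.
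\bibitem{sb} T.~Scholten and R.~Blume-Kohout, ``Behavior of the maximum likelihood in quantum state tomography,'' \emph{New J. Phys.}, vol.~20, 2018.
\bibitem{scalable} A.~Yurtsever, J.~Tropp, O.~Fercoq, M.~Udell, and V.~Cevher, ``Scalable semidefinite programming,'' \emph{SIAM J. Math. Data Sci.}, vol.~3, 2021.
\bibitem{sketchy} A.~Yurtsever, M.~Udell, J.~Tropp, and V.~Cevher, ``Sketchy decisions: Convex low-rank matrix optimization with optimal storage,'' in \emph{Proc. AISTATS}, 2017.
\end{thebibliography}

\appendix

\subsection{Known results used in the proofs}

Besides Gaussian concentration and the inequalities of Poincar\'e, Bernstein, and Hanson--Wright, the following results are used. Here $\Gamma,\Gamma'$ are independent standard Gaussian vectors or matrices.
\begin{enumerate}
\item[T1] (Gordon \cite{gordon}.) For closed ${\cal S}\subset\R^d$, the probability that $Bq\in{\cal S}$ for some unit $q$ is at most $2\Pr\{{\rm dist}(\Gamma,{\cal S})\le\|\Gamma'\|\}$, where $\Gamma\in\R^d$ and $\Gamma'\in\R^{n'}$. This is the min-max comparison applied to $\min_{\|q\|=1,\,b\in{\cal S}}\max_{\|w\|=1}w^\top(Bq-b)$.
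\item[T2] (Maurey--Pisier \cite{pisier}.) For any norm, $l\ge1$, and locally Lipschitz $f$ of polynomial growth, $\E\|f(\Gamma)-\E f(\Gamma)\|^l\le(\pi/2)^l\,\E\|\nabla f(\Gamma)\Gamma'\|^l$.
\item[T3] (Chevet and Sudakov \cite{lt}.) $\E\|M\Gamma M'\|\le\|M\|\|M'\|_F+\|M\|_F\|M'\|$. A set of Gaussian width $w$ has a Euclidean $\delta$-net of cardinality at most $\exp(Cw^2/\delta^2)$.
\item[T4] (Caffarelli \cite{caff,cp}.) If $\nabla^2V_0\preceq aI$ and $\nabla^2V_1\succeq bI\succ0$ on $\R^N$, then the Brenier map from $e^{-V_0}$ to $e^{-V_1}$ is $\sqrt{a/b}$-Lipschitz.
\item[T5] (Extension \cite{alm}.) A function with Hessian norm at most $\delta$ on a convex body of $\R^N$ extends to $\R^N$ with a $C\delta$-Lipschitz gradient, where $C$ is absolute.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem.e}}\label{ap.e}

Put $w=y/(\alpha\nu)$ and $m=\alpha\nu\chi$. Then $\|w\|_\infty=\tO(\nu)$, $\sum_iw_i^2=(1+o(1))n$, and
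\begin{align}\label{eq.phi}
\varrho(y,\chi)/\nu=\varphi(m):=\frac1n\sum_i\frac{w_i}{1+mw_i}-\frac1m .
\end{align}
On compact subsets of $(0,\infty)$, this function equals $\av y/\nu-m-1/m+o(1)$, with $\varphi'=m^{-2}-1+o(1)$ and $\varphi''=-2m^{-3}+o(1)$. This gives the stationary point and the expansion of $e$. Stationarity reads $\av{\chi^2y^2\theta}=1/\alpha$, which gives $e=\av{y\theta}$, and the envelope theorem gives $\nabla e$. A variation $\dot y$ changes $\varphi'$ by $O(\|\dot y\|_d)$, so $|\dot\chi|\le C\chi\|\dot y\|_d$. The last bound follows from $\dot\theta=-2(1+\chi y)^{-3}(\chi\dot y+\dot\chi y)$ and $\chi=O(\nu)$.

\subsection{Proof of Lemma \ref{lem.anchor}}\label{ap.anchor}

Standard Gaussian estimates give the following w.o.p. First, $\|A\|\le2\sqrt d$, $\|a_i\|\le2\sqrt n$, and $\|g\|_\infty\le\log n$. Second, $\|A_J\|^2=\tO(|J|+n)$ for every row submatrix $A_J$. Third, conditioning on $(g,\xi)$,
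\begin{align}\label{eq.std}
\|\D(1)-I\|+\|\D(g^2)-I-2xx^\top\|+\|\D(\xi)\|=\tO(\nu),\qquad \sigma\D(\xi)x=\nu x_\perp+o(\nu),\qquad \av\xi=o(\nu).
\end{align}
Let $\iota=1$ if $\bg<3$, and $\iota=0$ otherwise.

\textbf{The weights.} For any $u\in\R^n$, let $\phi(u)-g$ be $A(u-x)$ with entries clipped to $[-\sqrt\nu,\sqrt\nu]$. Put $v=\phi^2-z$, so that $\|v+\sigma\xi\|_\infty=\tO(\sqrt\nu)$. If $\iota=0$, set $y=v$ and $T=0$. If $\iota=1$, let $y$ solve
\[
y=v+T\theta(y),\qquad T=-\big(\gamma+\av{v\theta(y)}\big)/\av{\theta(y)^2}.
\]
On ${\cal Y}$ we have $T=\tO(\sqrt\nu)$, so the right side maps ${\cal Y}$ into itself. It is $C\nu$-Lipschitz in $\|\cdot\|_d$ by Lemma \ref{lem.e}. Hence the solution exists and is unique, and $e(y)=\av{y\theta}=-\gamma$. The expansion of $e$ then gives
\begin{align}\label{eq.T}
T=2\nu-\gamma-\av v+o(\nu)\qquad\text{if }\iota=1\text{ and }\av v=O(\nu).
\end{align}
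In both cases, a variation of $v$ yields $\|\dot y-\dot v+\iota\av{\dot v}\|_d\le\tO(\nu)\|\dot v\|_d$.

\textbf{The iteration.} Define $\psi(u):=\gamma u+A^\top(y\phi)/d$ and $L:=2I+(4-2\iota)xx^\top$. The iteration is
\[
u_0=x,\qquad u_{j+1}=u_j-L^{-1}\psi(u_j).
\]
On the ball $\|u-x\|\le\nu\log n$, the set $J$ of clipped rows has size $\tO(\nu d)$, so $\|A_J\|^2=\tO(\nu d)$. In direction $h$ we thus have $\|\dot\phi-Ah\|_d+\|\dot v-2g\,Ah\|_d\le\tO(\sqrt\nu)\|h\|$. By \eqref{eq.std}, almost everywhere on the ball,
\[
\nabla\psi=\gamma I-\sigma\D(\xi)+2\D(g^2)-2\iota\D(1)xx^\top\D(1)+\tO(\sqrt\nu)=L+\tO(\sqrt\nu).
\]
By \eqref{eq.std} and \eqref{eq.T}, $\psi(x)+\nu x_\perp$ equals $2\nu x+o(\nu)$ if $\iota=1$, and $\gamma x+o(\nu)$ if $\iota=0$. The iteration is therefore a contraction of the ball with factor $\tO(\sqrt\nu)$. After a constant number $k$ of steps, $u:=u_k$ is within $\nu/n^2$ of the fixed point $u^*$, and $\|\psi(u)\|\le\nu/n$.

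The formula for $u$ follows from $u=x-L^{-1}\psi(x)+o(\nu)$. If nothing is clipped at $u$, then
\[
\av v=2x^\top(u-x)+o(\nu)=-\tfrac13\max\{\bg,3\}\nu+o(\nu).
\]
This gives i) by \eqref{eq.T}, and ii) by Lemma \ref{lem.e}.

\textbf{Clipping is inactive.} We leave one row out, as in \cite{mwcc}. Let $\psi^i$ be obtained by freezing $\phi_i$ at $g_i$ and deleting the $i$th summand of $A^\top(y\phi)$. Its iterates $u_j^i$ depend on $a_i$ only through $g_i$. Only one entry of $v$ has changed, so $\|\psi-\psi^i\|=\tO(d^{-1/2})$ everywhere. By induction and contraction, $\|u_j-u_j^i\|=\tO(d^{-1/2})$. Hence, w.o.p.,
\[
|a_i^\top(u-x)|\le|a_i^\top(u_k^i-x)|+\tO(\sqrt{n/d})=\tO(\nu)\qquad\forall i.
\]
So nothing is clipped at $u$ or at $u^*$, and the remaining claims follow.

\subsection{Proof of Lemma \ref{lem.edge}}

Let $\chi=\chi(\hat y)$. Consider a fixed $M\in\mathbb{S}^d$ whose eigenvalues $y'_i$ satisfy $|\chi y_i'|\le1-c$ and $\sum_i(\chi y_i')^2\le Cn$. We claim that, for $t\in(0,1]$,
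\begin{align}\label{eq.gor}
\Pr\big\{\lambda_{\min}(B^\top MB/d)\le\varrho(y',\chi)-\nu t\big\}\le Ce^{-cnt^2}.
\end{align}
By rotation, take $M$ diagonal. Completing the square gives, for all $b\in\R^d$,
\[
\av{y'b^2}\ge\Big\langle\frac{y'\Gamma^2}{1+\chi y'}\Big\rangle-\frac{\|b-\Gamma\|^2}{d\chi}.
\]
By Bernstein's inequality, outside an event of probability $Ce^{-cnt^2}$, the right side exceeds $\varrho(y',\chi)-\nu t$ whenever $\|b-\Gamma\|\le\|\Gamma'\|$. Now T1 proves \eqref{eq.gor}.

\textbf{Part i).} Take $y'=\hat y\pm\nu w$, and note that $\chi\nu=(1+o(1))/\alpha$. Taylor's formula gives $\varrho(y',\chi)\ge e(\hat y)\pm\nu\av{w\hat\theta}-C\nu\|w\|_d^2/\alpha$. Apply \eqref{eq.gor}.

\textbf{Part ii).} Take $M=\diag(\hat y)-\kappa\alpha\nu P$. The eigenvalues of $\chi M$ lie in $[-\kappa-o(1),o(1)]$. By interlacing, the hypotheses of \eqref{eq.gor} hold and $\varrho(y',\chi)=e(\hat y)+O(\nu/n)$. Apply \eqref{eq.gor} with $t=\epsilon\mu/2$. Choosing coordinate projectors gives $b_i^\top(H+t\mu I)^{-1}b_i\le2n$ for all $i$. Summing over $i$ and using $B^\top B\succeq\frac d2I$ bounds the trace.

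\textbf{Part iii).} Take $w$ and $\varphi$ as in \eqref{eq.phi} for $\hat y$, and let $m_*=\alpha\nu\chi$. Then $H=\frac1n\sum_iw_ib_ib_i^\top-\varphi(m_*)I$. Fix $t>0$, and put $m=m(t):=\frac1n\tr(H+t\mu I)^{-1}$. W.o.p.\ $m\le C$ by ii), and $m\ge c$ by Jensen's inequality, because $\tr H=(2+o(1))n$.

Let $G^i$ and $G^{ij}$ be the inverses of $H+t\mu I$ with the indicated summands deleted. Reset each to zero unless it is positive definite, with norm at most $C/\mu$ and trace at most $Cn$. By ii), a deletion changes $H+t\mu I$ by a factor $1\pm\tO(\nu)$ in the semidefinite order, so w.o.p.\ no reset occurs. Set
\[
q_i=\tfrac1nb_i^\top G^ib_i,\qquad Z_i=q_i-\tfrac1n\tr G^i,\qquad \eta=\tfrac1{n\mu}=n^{-3/5},
\]
and define $Z_i^j$ like $Z_i$, with $G^{ij}$ in place of $G^i$. These inverses have squared Frobenius norm at most $Cn^2\eta$. The Hanson--Wright inequality and the Sherman--Morrison formula give, w.o.p.,
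\[
Z_i^2=\tO(\eta),\qquad |m-\tfrac1n\tr G^i|=\tO(|w_i|\eta),\qquad |Z_i-Z_i^j|=\tO(|w_j|\eta).
\]
Taking the trace of $(H+t\mu I)(H+t\mu I)^{-1}$ yields $\frac{n'}n=\frac1n\sum_i\frac{w_iq_i}{1+w_iq_i}-(\varphi(m_*)-t\mu)m$. Expanding around $q_i=m$,
\begin{align}\label{eq.sc}
m\big[\varphi(m_*)-\varphi(m)-t\mu\big]=\frac1n\sum_i\frac{w_iZ_i}{(1+mw_i)^2}+\tO(\eta).
\end{align}
For $i\ne j$, integrating over $b_i$ or $b_j$ shows that $\E Z_iZ_j=\E(Z_i-Z_i^j)(Z_j-Z_j^i)$. Hence $\E(\frac1n\sum_iw_i^lZ_i)^2=\tO(\eta/n+\eta^2)=\tO(\eta^2)$ for each fixed $l\ge1$. Expand $(1+mw_i)^{-2}$ in powers of $mw_i$. Since $\|w\|_\infty=\tO(\nu)$, a bounded number of terms leaves an error $O(\eta)$. Thus the right side of \eqref{eq.sc} is $o(\mu)$ in probability.

The function $\varphi$ is strongly concave on $[c,C]$, with $\varphi''(m_*)=-2+o(1)$. It follows that $(m(t)-m_*)^2/\mu\to t$. Since $m(t)\le m(t/4)$, the sign must be negative, so $(m_*-m(t))/\sqrt\mu\to\sqrt t$.

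Let ${\sf N}$ put mass $\mu$ at each eigenvalue of $H/\mu$. Since $n\mu^{3/2}=1/\mu$, for $t\ne1$ we obtain
\[
\int\frac{{\sf N}(dh)}{(h+t)(h+1)}=\frac{m(t)-m(1)}{\sqrt\mu\,(1-t)}\longrightarrow\frac1{1+\sqrt t}=\int_0^\infty\frac{\sqrt h\,dh}{\pi(h+t)(h+1)} .
\]
W.o.p.\ ${\sf N}$ is supported on $[-\epsilon,\infty)$. By the continuity theorem for Stieltjes transforms, it converges vaguely in probability to $\pi^{-1}\sqrt h\,dh$ on $h\ge0$. This proves iii).

\subsection{Proof of Lemma \ref{lem.iso}}

Partition the rows into $O(\epsilon^{-3})$ groups with sizes in $[\epsilon^3d,3\epsilon^3d]$. We treat each group $J$ separately and then average over the groups. A \emph{level} is a set of rows in $J$ with a common value of $\hat y_i$. There are $\tO(n^{1/5}/\epsilon)$ levels.

\textbf{Step 1: The conditional law.} Since $\xi$ is regular, there is a set $J_\star$ of $d_\star\asymp\epsilon d$ rows, disjoint from $J$, on which $\hat y_i=(1+O(\epsilon))y_\star$ with $y_\star=-\sigma\xi_\star$. Let $D=\diag(\hat y_i/y_\star)_{i\in J_\star}$, and take the polar decomposition $D^{1/2}B_{J_\star}=Q(d_\star N)^{1/2}$. With respect to Haar measure times Lebesgue measure, $(Q,N)$ has density proportional to $e^{-V}$, where
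\[
V=\tfrac{d_\star}2\tr(NQ^\top D^{-1}Q)-\tfrac{d_\star-n'-1}2\log\det N .
\]
Put $N_0=N+(d_\star y_\star)^{-1}\sum_{i\in J}\hat y_ib_ib_i^\top$. Let ${\cal F}$ be generated by $Q$, $N_0$, and the rows outside $J\cup J_\star$. Then $H$ is ${\cal F}$-measurable. The substitution $(B_J,N)\mapsto(B_J,N_0)$ has Jacobian one. So, given ${\cal F}$, the density of $B_J$ is proportional to $\exp(-\frac12\|B_J\|_F^2-V)$, with $N$ expressed through $N_0$ and $B_J$.

Let ${\cal K}=\{B_J:\|B_J\|\le C\sqrt{|J|}\}$ with $C$ large. W.o.p.\ $\|N_0-I\|\le C\epsilon$. On ${\cal K}$ we have $\|N-N_0\|=\tO(|J|/d_\star)=\tO(\epsilon^2)$. There, the gradient of $V$ in $N$ has operator norm $O(\epsilon d_\star)$, and its Hessian in $N$ has norm $O(d_\star)$ for the Frobenius metric. For a variation with $\|\dot B_J\|_F=1$,
\[
\|\dot N\|_F=\tO(\sqrt{|J|}/d_\star),\qquad \|\ddot N\|_1=\tO(1/d_\star).
\]
Therefore the Hessian of $V$ in $B_J$ has norm $\tO(\epsilon+|J|/d_\star)=\tO(\epsilon)$ on ${\cal K}$.

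Extend $V$ from ${\cal K}$ by T5. Average the extension over sign changes of rows and permutations within levels, which preserve both ${\cal K}$ and $V$. Let $\pi$ be the resulting law of $B_J$. Apply T4 to the Brenier map ${\sf T}$ from the standard Gaussian law to $\pi$, and also to its inverse. The Jacobian of ${\sf T}$ is symmetric and positive semidefinite, so
\begin{align}\label{eq.tr}
{\sf T}(\Gamma)\sim\pi,\qquad \E{\sf T}(\Gamma)=0,\qquad \|\nabla{\sf T}-I\|=\tO(\epsilon).
\end{align}
Thus $\pi$ has Gaussian concentration, and a net argument gives $\pi({\cal K})\ge1-e^{-|J|}$. The true $B_J$ lies in ${\cal K}$ w.o.p., and the two laws are proportional on ${\cal K}$. Events that hold w.o.p.\ therefore transfer in both directions. From now on we condition on ${\cal F}$ and use $\pi$. A function that is Lipschitz on ${\cal K}$ concentrates after a Lipschitz extension, and we discard the complement of ${\cal K}$ once, before all union bounds.

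\textbf{Step 2: One row.} Let $Z_i(Y)=b_i^\top Yb_i-\E b_i^\top Yb_i$, and let $\Gamma_i$ be the $i$th row of $\Gamma$. By \eqref{eq.tr} and Poincar\'e's inequality, $\E b_ib_i^\top\preceq4I$ and $\E\|Y(b_i-\Gamma_i)\|^2\le\tO(\epsilon^2)\|Y\|_F^2$. The gradient in $\Gamma$ of $b_i^\top Yb_i-\Gamma_i^\top Y\Gamma_i$ has norm at most $\tO(\epsilon)\|Yb_i\|+2\|Y(b_i-\Gamma_i)\|$. This difference thus has variance $\tO(\epsilon^2)\|Y\|_F^2$, and
\begin{align}\label{eq.cov}
\E Z_i(Y)Z_i(Y')=2\av{Y,Y'}+\tO(\epsilon)\|Y\|_F\|Y'\|_F .
\end{align}
By sign symmetry, $\E Z_i(Y)b_i=0$. By concentration and T2 with $l=\log^2n$, both $\|Yb_i\|$ and $|Z_i(Y)|$ are $\tO(\|Y\|_F)$ w.o.p.

\textbf{Step 3: Conditional means.} Apply Lemma \ref{lem.edge} i) with $t=\mu/\epsilon$ to vectors $w$ that are supported on $J$ and constant on levels. A $1/n$-net of the admissible such $w$ has log-cardinality $\tO(n^{1/5}/\epsilon)$, whereas $nt^2=n^{1/5}/\epsilon^2$. So w.o.p.\ the bound holds for all of them at once. Taking the expectation under $\pi$ preserves it, with a larger $C$, because all moments are polynomially bounded.

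For $Y\in\B$, put $m_i=\E b_i^\top Yb_i-\hat\theta_i\tr Y$ on $J$, and $m_i=0$ elsewhere. Since $H+CtI\preceq(C/\epsilon)G^{-1}$, we get $|\av{wm}|\le Ct$ for all such $w$. The vector $m$ is constant on levels, and $\|m\|_\infty\le C\|Y\|_1\le C$. If $\|m\|_d$ exceeds a large multiple of $\sqrt{t/\alpha}$, then $w=\sqrt{\alpha t}\,m/\|m\|_d$ is admissible and gives a contradiction. Hence $\|m\|_d^2\le Ct/\alpha$. Summing over the groups,
\begin{align}\label{eq.mean}
\|\zeta(Y)-Z(Y)\|_d\le\epsilon\sqrt\mu\qquad\forall Y\in\B .
\end{align}

\textbf{Step 4: Part i).} For $E\subset J$, let $f_E=\sup_{Y\in\B_\rho}\sum_{i\in E}Z_i(Y)$. Then
\[
f_E\le C_1\mu\,\big\|G^{1/2}(B_E^\top B_E-\E B_E^\top B_E)G^{1/2}\big\| .
\]
Apply T2. Given $\Gamma$, the vector $\nabla{\sf T}(\Gamma)\Gamma'$ is Gaussian with covariance at most $4I$, so Jensen's inequality lets us replace it by $2\Gamma'$. By T3,
\[
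\E f_E\le C\mu\,\E\Big[\|B_EG^{1/2}\|\sqrt{\tr G}+\|B_EG^{1/2}\|_F\|G\|^{1/2}\Big].
\]
The same argument gives $\E\|B_EG^{1/2}\|\le C(\sqrt{\tr G}+\sqrt{|E|\|G\|})$. Also $\E\|B_EG^{1/2}\|_F^2\le4|E|\tr G$, $\tr G\le Cn$, and $\|G\|\le2/\mu$. Thus $\E f_E\le C(n\mu+\sqrt{n\mu|E|})$.

On ${\cal K}$, the function $f_E$ is $C\rho\sqrt{|J|}$-Lipschitz. There are at most $d^{|E|}$ sets of each size, and $\sqrt{n\mu}\le\rho\sqrt{|J|}$. A union bound gives
\[
f_E\le Cn\mu+\tO(\rho)\sqrt{|J||E|}\qquad\forall E\subset J.
\]
Integrate this over the superlevel sets of the positive and negative parts of $w_J$, using
\[
\int_0^\infty|\{i\in J:|w_i|>s\}|^{1/2}\,ds\le C\sqrt{\log d}\,\|w_J\| .
\]
Summing over groups by the Cauchy--Schwarz inequality gives $|\av{wZ(Y)}|\le\tO(\rho)\|w\|_d+C\mu\|w\|_\infty/(\epsilon^3\alpha)$. Together with \eqref{eq.mean}, this proves i).

\textbf{Step 5: Parts ii) and iii).} By T3, the Gaussian width of $\B$ is at most $C\mu\,\E\|G^{1/2}\Gamma G^{1/2}\|\le C\sqrt{n\mu}$. Hence $\B$ has an $\epsilon\sqrt\mu$-net in Frobenius norm, depending only on $H$, with log-cardinality at most $Cn/\epsilon^2$. Add $Y_0$ to this net.

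Let $M$ be $\sqrt\mu$ times a large power of $\log n$, and let $Y$ be a net point. As a function of $b_i$, $Z_i(Y)$ is $2M$-Lipschitz on the convex set $\{\|Yb_i\|\le M\}$. Extend it from this set with the same constant, clip the values to $[-M,M]$, and call the result $\omega_i(Y)$. By Step 2, $\omega_i(Y)=Z_i(Y)$ w.o.p.\ for each fixed $Y$. For net points $Y,Y'$ and fixed $f$ and unit $q$, consider the averages over $i\in J$ of
\[
\omega_i(Y)\omega_i(Y')/M,\qquad |Z_i(Y)-\omega_i(Y)|,\qquad \omega_i(Y)f_i,\qquad \omega_i(Y)g_ib_i^\top q,
\]
where $f$ is scaled to have mean square one on $J$. Each average is $\tO(M/\sqrt{|J|})$-Lipschitz on ${\cal K}$. The mean of the first is given by \eqref{eq.cov}, and the other means are negligible. A deviation of $\epsilon M$ has probability at most $\exp(-\epsilon^2|J|/\tO(1))$.

Since $\epsilon^2|J|\ge\epsilon^5\alpha n\ge n\epsilon^{-95}$, a union bound covers all pairs of net points, an orthogonal basis of ${\cal W}$, and a $\frac12$-net of unit vectors $q$. This proves ii) on the net. For general $Y$, use the vector $\omega$ of a nearest net point $\bar Y$. Then $(Y-\bar Y)/2\in\B_{\epsilon\sqrt\mu}$, and part i) with a sign vector $w$ gives $\av{|\zeta(Y-\bar Y)|}=\tO(\epsilon\sqrt\mu)$. This completes ii).

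W.o.p.\ $\omega(Y_0)=Z(Y_0)$, so \eqref{eq.mean} gives the first claim in iii). For the second, concentration gives $\|Y_0^{1/2}B_J^\top f_J\|=\tO(\|f_J\|)$ in each group, and the sum over groups is $\tO(\epsilon^{-3/2})$.

\subsection{Proof of Lemma \ref{lem.dec}}

\textbf{Conditioning.} Reveal $\xi$ and $\Gamma_0:=g$, and set $p_0=x$. At step $j=1,\dots,k$, the iterate $u_{j-1}$ lies in the span of $p_0,\dots,p_{j-1}$, so its vector $y\phi$ is known. Choose a unit $f_j\perp f_1,\dots,f_{j-1}$ such that $y\phi\in{\rm span}(f_1,\dots,f_j)$. Reveal $A^\top f_j$, and let $p_j$ be the direction of its component orthogonal to $p_0,\dots,p_{j-1}$. Then reveal $Ap_j$. Set $\U={\rm span}(f_1,\dots,f_k)$ and $\V_0={\rm span}(p_1,\dots,p_k)$.

By rotation invariance, the unrevealed block of $A$ stays standard Gaussian after each query. Since $A^\top\U\subset\V$, completing this block with independent Gaussian entries defines $B$. Likewise, the new component of $A^\top f_j$ is standard Gaussian in dimension $n-j$, and $f_i^\top Ap_j=0$ for $i<j$. Hence, w.o.p.\ and in Euclidean norm,
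\begin{align}\label{eq.gk}
Ap_j=\Gamma_j+\sqrt n\,f_j+\tO(1),\qquad 1\le j\le k,
\end{align}
where $\Gamma_j$ is standard Gaussian and independent of everything that precedes $Ap_j$.

\textbf{Proof of \eqref{eq.KH}.} Let $w=(y-\hat y)/(\epsilon\nu)$. By Lemma \ref{lem.e},
\[
\big(\D_B(y)-e(y)I\big)/\nu-H=\epsilon\big(\D_B(w)-\av{w\hat\theta}I\big)+O(\epsilon^2\mu).
\]
By Lemma \ref{lem.edge} i) with $t=C\mu$, this lies between $\pm C\epsilon(H+\mu I)$. Replacing $B$ by $(I-P_\U)B$ changes $\diag(y)$ by a matrix of bounded rank and norm $\tO(1)$. By Lemma \ref{lem.edge} ii), the quadratic form changes by at most $\tO(n/(\nu d))=\tO(\nu)$ times $q^\top(H+\mu I)q$.

\textbf{Proof of \eqref{eq.coer}.} Identify $p\in\V_0$ with its $k$ coordinates. Define $\Lambda_{ij}=f_i^\top(\xi\Gamma_j)/\sqrt d$ for $1\le i,j\le k$. Then $\|\Lambda\|\le1+o(1)$. Also $\Lambda_{ij}=o(1)$ for $i\le j$, because $f_i$ precedes $\Gamma_j$. Thus $\Lambda$ is strictly triangular up to $o(1)$, and $\|(I-\Lambda)p\|\ge c\|p\|$.

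The entries of $y+\sigma\xi=2g\,A(u-x)+T+\tO(\nu^2)$ are $\tO(\nu)$, and $u-x\in\V$. In $\av{(y+\sigma\xi)(Ap)^2}$ we may thus replace each $Ap_j$ by $\Gamma_j$, at a cost of $\tO(\nu^2)\|p\|^2$. The empirical moments of $(\xi,\Gamma_0,\dots,\Gamma_k)$ are within $\tO(d^{-1/2})$ of their means. Using $p\perp x$ and \eqref{eq.gk}, we get
\[
\av{(y+\sigma\xi)(Ap)^2}=(\av y+o(\nu))\|p\|^2,\qquad \sigma\av{\xi(Ap)^2}=2\nu\,p^\top\Lambda p+o(\nu)\|p\|^2 .
\]
By Lemma \ref{lem.e}, $p^\top Kp=(2+o(1))\|p\|^2-2p^\top\Lambda p$. Similarly,
\[
\beta^2:=\sigma^{-2}\|(I-P_\U)(y\,Ap)\|_d^2=(1+o(1))\|p\|^2-\|\Lambda p\|^2 .
\]
The vectors $(I-P_\U)(y\,Ap)$ span a space of bounded dimension that is independent of $B$. For any fixed $\kappa<1$, Lemma \ref{lem.edge} ii) gives
\[
2|p^\top Kq|\le2\beta\big(q^\top(H+\epsilon\mu I)q/\kappa\big)^{1/2}\le\beta^2/\kappa^2+\kappa\,q^\top(H+\epsilon\mu I)q .
\]
Finally, $p^\top Kp-\beta^2=\|(I-\Lambda)p\|^2+o(\|p\|^2)$. Choosing $\kappa$ close to one and using \eqref{eq.KH} proves \eqref{eq.coer}.

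\subsection{Proof of Theorem \ref{thm.one}}

Let $S^*=\nabla F(u^*u^{*\top})$. By Lemma \ref{lem.anchor}, $S^*u^*=0$. The residual at $u^*u^{*\top}$ differs from $y$ by $\tO(\nu/\sqrt n)$ in each entry, so $S^*=\gamma I+\D(y)+o(\nu)$. By \eqref{eq.coer}, $K\succeq-o(1)I$. On $x^\perp$ we therefore have $S^*\succeq(\frac23(\bg-3)-o(1))\nu I$.

Since $\R^n=\R u^*\oplus x^\perp$, it follows that $S^*\succeq0$, with kernel $\R u^*$ and the stated gap. These are the optimality conditions for $u^*u^{*\top}$. By strict convexity of the squared loss, all minimizers share $\G(X)$, and hence the gradient. So they are multiples of $u^*u^{*\top}$, and then equal to it. The error follows from the expansion of $u$.

\subsection{Proof of Theorem \ref{thm.many}}

All statements hold with probability tending to one. Minimizers exist because $\av{\G(X)}\ge\frac12\tr X$ on $\mathbb{S}^n_+$.

\textbf{Step 1: Coordinates.} Let $\tau=T/\nu\to3-\bg$, $\theta=\theta(y)$, and $S=\gamma I+\D(y)$. Every symmetric matrix has a unique representation
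\[
X=uu^\top+\nu(uh^\top+hu^\top+Y),\qquad h\in\R^n,\quad Y\text{ supported on }x^\perp .
\]
If $\Pi$ projects onto $x^\perp$ along $u$, then $\nu Y=\Pi X\Pi^\top$. So $X\succeq0$ implies $Y\succeq0$, and $\rank Y\le\rank X$. Completing the square and using $e(y)=-\gamma$ gives $F={\rm const}+\nu^2\Phi$, where
\[
\Phi=\av{K,Y}+\tfrac12\|\delta\|_d^2+\tfrac2\nu h^\top Su,\qquad
\delta:=\frac{\G(X)-z-y}\nu=\G(Y)+2(Au)(Ah)-\tau\theta .
\]
The last term of $\Phi$ is at most $2\|h\|/n$ in absolute value.

For $Y\succeq0$ supported on $\V^\perp$, let $\varepsilon_i$ be the norm of the $i$th row of $P_\U BY^{1/2}$. By Lemma \ref{lem.dec} and Lemma \ref{lem.edge} ii),
\begin{align}\label{eq.AB}
|\G(Y)-\G_B(Y)|\le2\varepsilon\,\G_B(Y)^{1/2}+\varepsilon^2,\qquad \av{\varepsilon^2}\le C\av{H+\mu I,Y}/\alpha .
\end{align}
Note also that $\|\theta-\hat\theta\|_d\le\epsilon\sqrt\mu$.

\textbf{Step 2: A trial point.} Let $Y_0=\frac12(sI-H)_+$ on $\V^\perp$, with $s$ chosen so that $\tr Y_0=\tau$. By Lemma \ref{lem.edge} iii), $\tr(t\mu I-H)_+\to\frac4{15\pi}t^{5/2}$. Hence
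\[
s/\mu\to\big(\tfrac{15\pi}2(3-\bg)\big)^{2/5},\qquad \rank Y_0/r_n\to1,
\]
and $Y_0\in\B$ for large $C_1$. Let $X_0=uu^\top+\nu Y_0$, with residual $\delta_0$, and let $\omega_0=\omega(Y_0)$. For $Y_0$, Lemma \ref{lem.iso} iii) bounds both $\|\varepsilon\|$ and $\max_i\G_B(Y_0)_i^{1/2}$ by $C\epsilon^{-2}$. Thus $\|\G(Y_0)-\G_B(Y_0)\|_d\le C\epsilon^{-4}d^{-1/2}$, and $\|\delta_0-\omega_0\|_d\le C\epsilon\sqrt\mu$. By Lemma \ref{lem.iso} ii) and \eqref{eq.KH},
\begin{align}\label{eq.up}
\Phi(X_0)=\Phi_0+\tO(\epsilon\mu),\qquad \Phi_0:=\av{H,Y_0}+\|Y_0\|_F^2=s\tau-\|Y_0\|_F^2 .
\end{align}

\textbf{Step 3: A matching lower bound.} Let $Y_K=\frac12(sI-K)_+$. By \eqref{eq.coer}, $K\succeq-\tO(\epsilon\mu)I$. By \eqref{eq.KH} and interlacing, the eigenvalues of $K$ and $H$ below $C\mu$ agree up to $\tO(\epsilon\mu)$ and a shift of at most $k$ indices. Hence $K$ also obeys Lemma \ref{lem.edge} iii), and $\|Y_K\|_F^2\le\|Y_0\|_F^2+\tO(\epsilon\mu)$. Put $\beta=\tr Y-\tau$ and
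\[
{\cal N}(X):=\|Y-Y_K\|_F^2+\av{(K-sI)_+,Y}+\|h\|^2+\beta^2 .
\]
Fix $C_0\ge1$ with ${\cal N}(X_0)<C_0\mu$. We claim that, for some constant $c_1\in(0,1]$,
\begin{align}\label{eq.low}
\Phi(X)\ge\Phi_0+c_1{\cal N}(X)-\tO(\epsilon\mu)\qquad\text{if }X\succeq0\text{ and }{\cal N}(X)\le C_0\mu .
\end{align}
For such $X$, both $\av{K,Y}$ and $\|Y\|_F^2$ are at most $C\mu$. Let $Y'$ be the compression of $Y$ to $\V^\perp$. By \eqref{eq.coer}, $Y'\in\B$ for large $C_1$, and the $\V_0$ block of $Y$ has trace $O(\mu)$. Since $Y\succeq0$ and $\|Y\|\le C\sqrt\mu$, the off-diagonal block has squared Frobenius norm $O(\mu^{3/2})$. The rank of $Y-Y'$ is bounded, so $\|Y-Y'\|_1=O(\mu^{3/4})$ and $\av{|\G(Y-Y')|}=O(\mu^{3/4})$.

Set $\omega=\omega(Y')$ and $v=2g\,Ah+\beta$. Combining the last bound with \eqref{eq.AB} and Lemmas \ref{lem.e}, \ref{lem.anchor}, and \ref{lem.iso} gives
\[
\av{|\delta-\omega-v|}=\tO(\epsilon\sqrt\mu).
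\]
Take ${\cal W}$ spanned by the all-ones vector, $g\,A\V$, and $g\,\U$. Then $v=f+g\,Bq$ with $f\in{\cal W}$ and $\|f\|_d+\|q\|=\tO(\sqrt\mu)$. So $\av{\omega v}=\tO(\epsilon\mu)$, and hence $\av{\omega(\delta-\omega)}=\tO(\epsilon\mu)$.

Next, $\av{|v|}\ge c(\|h\|^2+\beta^2)^{1/2}$ for all $(h,\beta)$. Indeed, for a unit $(h,\beta)$, each $v_i$ is a Gaussian polynomial of degree two with $\E v_i^2\ge c$, so $\E|v_i|\ge c$. Bernstein's inequality and a net of size $e^{Cn}$ make this uniform. Therefore
\[
\tfrac12\|\delta\|_d^2\ge\tfrac12\|\omega\|_d^2+\av{\omega(\delta-\omega)}+\tfrac12\av{|\delta-\omega|}^2\ge\|Y\|_F^2+c(\|h\|^2+\beta^2)-\tO(\epsilon\mu).
\]
Since $|s\beta|=O(\mu^{3/2})$, the claim \eqref{eq.low} follows from the identity
\[
\av{K,Y}+\|Y\|_F^2=s\tr Y-\|Y_K\|_F^2+\|Y-Y_K\|_F^2+\av{(K-sI)_+,Y}.
\]

\textbf{Step 4: The primal solution.} The set $\{X\succeq0:\Phi(X)\le\Phi_0+c_1\mu/2\}$ is convex and contains $X_0$. By \eqref{eq.low}, it avoids $\{{\cal N}=C_0\mu\}$. It therefore lies in $\{{\cal N}<C_0\mu\}$, and \eqref{eq.low} applies to all of it. By \eqref{eq.up}, every minimizer satisfies
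\begin{align}\label{eq.close}
{\cal N}(X^*)=\tO(\epsilon\mu),\qquad \Phi(X_0)-\Phi(X^*)=\tO(\epsilon\mu).
\end{align}
Uniformly in $j$, the $j$th largest eigenvalue of $Y_K$ is $\frac s2(1-(j/r_n)^{2/3})_++o(\mu)$, and $sr_n\to5(3-\bg)$. If $\rank X\le tr_n$ with $t<1$, then $\|Y-Y_K\|_F^2\ge c_t\mu$. This proves the last assertion of the theorem, and $\rank X^*\ge(1-o(1))r_n$.

Let $(h,Y)$ be the coordinates of $X^*$, and let $R=O(r_n)$. The sums of the $R$ largest eigenvalues of $Y$ and of $Y_K$ differ by at most $\sqrt R\,\|Y-Y_K\|_F=o(1)$, while $\tr Y=\tau+o(1)$. Integrating the eigenvalue profile gives the limit in ii) for $\Sigma_R(Y)$. Now
\[
X^*=(u+\nu h)(u+\nu h)^\top+\nu Y-\nu^2hh^\top ,
\]
and $\|Y\|=o(1)$. Interlacing gives $\Sigma_R(X^*)=\nu\Sigma_R(Y)+o(\nu)$ for $R\ge1$, which proves ii). Also $\|X^*-uu^\top\|_F=O(\nu\sqrt\mu)$, so iii) follows from Lemma \ref{lem.anchor}.

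\textbf{Step 5: The kernel of the gradient.} Closeness to $Y_K$ does not exclude many tiny eigenvalues, so we now bound the rank through the dual. Let $\delta^*$ be the residual of $X^*$. The matrix $S^*=\nabla F(X^*)=S+\nu\D(\delta^*)$ satisfies $S^*\succeq0$ and $S^*X^*=0$. Optimality and \eqref{eq.close} give $\frac12\|\delta^*-\delta_0\|_d^2\le\Phi(X_0)-\Phi(X^*)=\tO(\epsilon\mu)$. Consequently,
\[
0\le\av{S^*,Y_0}/\nu=\av{K,Y_0}+\av{\delta^*\delta_0}+\tau\av{\delta^*\theta}
=\av{H,Y_0}+2\|Y_0\|_F^2+\tau\av{\delta^*\theta}+o(\mu).
\]
The first two terms on the right sum to $s\tau$, so $\av{\delta^*\theta}\ge-s-o(\mu)$.

Let $\Delta=\min\{\delta^*-\omega_0,1\}$ entrywise, and $\bar\delta=\omega_0+\Delta\le\delta^*$. Since $\G(X^*)\ge0$, we have $\delta^*\ge-(z+y)/\nu\ge-\tO(\sqrt\alpha)$. Thus
\[
\|\Delta\|_\infty=\tO(\sqrt\alpha),\qquad \|\Delta\|_d^2=\tO(\epsilon\mu),\qquad \av{\delta^*-\bar\delta}\le\|\delta^*-\omega_0\|_d^2=\tO(\epsilon\mu).
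\]
It follows that $\av{\bar\delta\hat\theta}\ge-s-o(\mu)$.

Fix $\kappa>0$. Let ${\cal L}$ consist of the vectors in $\ker S^*\cap\V^\perp$ that are orthogonal to all eigenvectors of $H$ with eigenvalue at most $(1+\kappa)s$. Suppose that $\dim{\cal L}\ge\kappa/\mu$. Put $Y_1=P_{\cal L}/\dim{\cal L}$ and ${\cal E}=\av{H+\mu I,Y_1}\ge\mu$. Then $(\mu/{\cal E})Y_1\in\B$ for $C_1\ge\kappa^{-1/2}$. Lemma \ref{lem.iso} gives
\begin{align*}
\av{\omega_0\zeta(Y_1)}&=2\av{Y_0,Y_1}+\tO(\epsilon){\cal E}=o({\cal E}),\\
|\av{\Delta\zeta(Y_1)}|&\le\tO(\sqrt\epsilon+\alpha^{-1/4}){\cal E}=o({\cal E}),\\
\av{\bar\delta^2\G_B(Y_1)}&=\av{\bar\delta^2\hat\theta}+\av{\bar\delta^2\zeta(Y_1)}\le\tO(\sqrt\alpha){\cal E}.
\end{align*}
The first line uses $Y_0Y_1=0$. The last uses $\|\bar\delta^2\|_d=\tO(\sqrt{\alpha\mu})$ and $\|\bar\delta^2\|_\infty=\tO(\alpha)$. By the last line, \eqref{eq.AB}, and the Cauchy--Schwarz inequality, $|\av{\bar\delta(\G(Y_1)-\G_B(Y_1))}|\le\tO(\alpha^{-1/4}){\cal E}$. Since $\G(Y_1)\ge0$ and $\delta^*\ge\bar\delta$, we conclude with \eqref{eq.KH} that
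\[
0=\av{S^*,Y_1}/\nu\ge\av{K,Y_1}+\av{\bar\delta\,\G(Y_1)}\ge\av{H,Y_1}-s-o({\cal E}).
\]
This contradicts $\av{H,Y_1}\ge(1+\kappa)s$. Hence $\dim{\cal L}<\kappa/\mu$, and Lemma \ref{lem.edge} iii) gives
\[
\rank X^*\le\dim\ker S^*\le\big((1+\kappa)^{3/2}+o(1)\big)r_n+\kappa/\mu+k+1 .
\]
As $\kappa$ is arbitrary, i) follows.

\subsection{Proof of Corollary \ref{cor.mem}}

The sublevel sets of $F$ in $\mathbb{S}^n_+$ are compact, so $X_j$ approaches the solution set. The convergence claims follow from \eqref{eq.nys} and the two theorems. The lower bound in ii) follows from Theorem \ref{thm.many} ii), since a matrix of rank at most $R$ is at nuclear distance at least $\Sigma_R(X^*)$ from $X^*$.

For the greedy step, let $X=t^2X_j+UU^\top$ come from a second-order critical point with $F(X)\le F(X_j)$. For large $j$, $X$ is close to $X^*$, so $\nabla F(X)$ has at least $n-1$ positive eigenvalues by Theorem \ref{thm.one}. First-order criticality gives $\nabla F(X)U=0$ and $\av{\nabla F(X),X}=0$. If $U\ne0$, the remaining eigenvalue is zero. If $U=0$, the second-order condition in $U$ gives $\nabla F(X)\succeq0$. In both cases $X$ is optimal, so $X=X^*$.

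\end{document}
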